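# Which Motifs Tell Relations Apart in a Random Knowledge Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph foundation models (KGFMs) such as ULTRA and MOTIF recognize an unseen relation by the motifs in which it takes part. Richer motifs are known to be more expressive, but the known separations use purpose-built graphs. We ask what motifs achieve on typical graphs. Consider a random knowledge graph with $n$ entities, about $n^\beta$ relations, and independent facts of probability about $n^{-\alpha}$, with $\alpha$ irrational. We prove an all-or-nothing law: every finite motif set has an explicit critical exponent $\beta^*$. Below it, almost all relations receive the same representation, whatever the relation encoder. Above it, one layer separates almost all pairs of relations. We compute $\beta^*$ for paths and stars, and we find the best motif of every size and arity. Finally, in the sparse regime $1<\alpha<2$, $\alpha-1\le\beta<1$, a single *binary* motif and two layers give every relation its own representation.

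## 1 Introduction

A KGFM has to make predictions on a knowledge graph (KG) whose relations it has never seen. A common solution is to record which tuples of relations match certain small patterns, called *motifs*, and to pass messages over the resulting hypergraph of relations (Lee et al., 2023; Galkin et al., 2024). Huang et al. (2025) formalized this design as MOTIF. They proved that every longer path and every wider star adds expressive power, and they advocate motifs that involve more than two relations.

Such a theorem provides *some* KG on which a new motif helps. It does not say which motifs are useful on a KG with given numbers of entities, relations and facts. These numbers matter, because a hyperedge only records that a match exists, and a match can arise by accident.

**Example 1.1.** Take $n$ entities, $n^\beta$ relations for an irrational $\beta\in(1/4,1/3)$, and about $10n$ uniformly random facts. With high probability, every triple of relations labels a path of length three in each orientation. Hence ULTRA and the 3-path model of Huang et al. separate no more links than a model with no motifs at all. In contrast, the binary motif
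$$a(x_0,x_1),\ b(x_1,x_2),\ b(x_2,x_3),\ b(x_3,x_4)$$
tells all relations apart. △

**Approach.** We associate with each potential hyperedge its *certificates*, the parts of a match that are too dense to be guaranteed by chance. If a typical relation lies in no minimal certificate, then typical relations are interchangeable. Otherwise, we plant a certificate with and without one of its facts. Both resulting graphs are statistically close to the original, yet the extra fact strictly increases a difference of two degrees. This makes ties between degrees unlikely, with no need to determine their distribution.

**Contributions.**

- We prove an all-or-nothing law, with an exact threshold, for *every* finite motif set (Theorem 5.1). It allows non-uniform fact probabilities and extends to relations of very different sizes (Theorem 5.2).
- We compute the threshold for the path and star hierarchies, including ULTRA (Theorem 5.3).
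- We determine the best threshold attainable with motifs of a given size and arity, and construct a single motif that attains it (Theorem 5.4).
- We show that on sparse random KGs one binary motif distinguishes *all* relations. For each query relation, MOTIF then separates the same links as message passing with known relation names (Theorem 5.6, Corollary 5.7).

The proofs are given in the appendix.

## 2 Related work

**Expressive power of KGFMs.** Our starting point is the worst-case analysis of Huang et al. (2025), whose framework and coloring test we use. They also report a dataset on which ULTRA's relation representations become nearly identical. Amouzouvi et al. (2026) find experimentally that closed paths and binary relation graphs improve on the 3-path model. Their matches are injective and may project relations away, so their setting differs from ours. TRIX (Zhang et al., 2024) can count matches, and our negative results do not cover it.

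**GNNs and logics on random graphs.** There are convergence and concentration laws for GNNs and for logics with aggregation (Adam-Day et al., 2023; 2024; Benedikt & Zhukovskii, 2026). These concern a fixed vocabulary, whereas our transition occurs as the vocabulary grows, and its positive side requires *anti*-concentration. The function $\delta$ and the extension argument of Section 4 are adapted from Shelah & Spencer (1988) and Spencer (1990). Deriving anti-concentration from a coupling of two nearly equal distributions is an idea of Janson (1994) and Chatterjee (2019).

**Color refinement on random structures.** Color refinement distinguishes all vertices of almost every graph (Babai et al., 1980). Czajka & Pandurangan (2008) use multisets of neighbor degrees for this purpose, as we do in Theorem 5.6, and Chakraborti et al. (2021) give canonical labelings of random hypergraphs. These results do not apply to hypergraphs of relations, where a single fact can create polynomially many hyperedges.

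## 3 Preliminaries

**Knowledge graphs and motifs.** A KG $G=(V,E,R)$ has entities $V$, relations $R$ and facts $E$. A *link* is an expression $r(u,v)$ with $r\in R$ and $u,v\in V$, possibly with $u=v$, and $E$ is a set of links. We identify $G$ with $E$ when convenient.

A *motif* $P$ is a connected KG with an ordered, nonempty set of relations, each of which occurs in a fact. Its *size* is its number of facts, and its *arity* $k$ is its number of relations. For a tuple $\bar r$ of $k$ relations, not necessarily distinct, the *instance* $P[\bar r]$ is the set of facts obtained by substituting $\bar r$ for the relations of $P$. An *image* of an instance results from applying any map to its entities.

We write $\bar r\in\mathrm{Eval}(P,G)$ if $G$ contains an image of $P[\bar r]$. For a finite motif set $\mathcal F$, the hypergraph $\mathrm{Lift}_{\mathcal F}(G)$ has node set $R$ and a hyperedge $P(\bar r)$ for each $P\in\mathcal F$ and $\bar r\in\mathrm{Eval}(P,G)$. The sets $\mathcal F_k^{\rm path}$ and $\mathcal F_k^{\rm star}$ consist of the arbitrarily oriented paths and the inward stars, respectively, with at most $k$ facts and pairwise distinct relations.

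**The coloring test.** Fix a query relation $q$, and let $\mathsf{hcwl}^{(0)}_{\mathcal F}(q,r)=\mathbf 1_{r=q}$. The color $\mathsf{hcwl}^{(t+1)}_{\mathcal F}(q,r)$ consists of the previous color of $r$ and the multiset of triples
$$\Big(P,\ i,\ \big(\mathsf{hcwl}^{(t)}_{\mathcal F}(q,r_j)\big)_{j\ne i}\Big),$$
taken over all hyperedges $P(\bar r)$ and positions $i$ with $r_i=r$.

After $T$ rounds, a second stage colors the links $q(u,v)$. For fixed $q$, it starts by distinguishing $u=v$ from $u\ne v$. Each round appends the multiset, over all facts $r(w,v)$, of pairs formed by the color of $q(u,w)$ and $\mathsf{hcwl}^{(T)}_{\mathcal F}(q,r)$.

Huang et al. (2025, Appendix C) show that the two stages capture the relation and entity encoders of MOTIF$(\mathcal F)$ with the standard initialization. Equal colors imply equal encodings, and on each KG some model gives different colors different encodings. They also show that ULTRA has the power of MOTIF$(\mathcal F_2^{\rm path})$.

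**Random knowledge graphs.** All asymptotics are for $n\to\infty$ with $\mathcal F$ fixed, and *whp* means with probability tending to one.

**Definition 3.1.** Let $\alpha\in(0,2)$ be irrational and let $\beta\ge0$. An *$(\alpha,\beta)$-random KG* has $n$ entities and $m=n^{\beta+o(1)}$ relations. Each link $f$ is a fact independently with probability $p_f=n^{-\alpha+o(1)}$, uniformly in $f$.

Each relation thus has $n^{2-\alpha+o(1)}$ facts. The probabilities may differ by arbitrary constant or polylogarithmic factors. This includes block models and embedding models whose weights are bounded above and away from zero.

**Definition 3.2.** Let $S\subseteq R$. We omit "on $S$" below when $S=R$.

- $\mathcal F$ is *blind on $S$* if, for some $\varepsilon>0$, whp there is $S_0\subseteq S$ with $|S_0|\le|S|n^{-\varepsilon}$ such that every permutation of $S\setminus S_0$, extended by the identity, is an automorphism of $\mathrm{Lift}_{\mathcal F}(G)$.
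- $\mathcal F$ is *separating on $S$* if, for some $\varepsilon>0$, whp for every $q\in R$ at most $|S|^2n^{-\varepsilon}$ pairs $(r,s)\in S^2$ satisfy $\mathsf{hcwl}^{(1)}_{\mathcal F}(q,r)=\mathsf{hcwl}^{(1)}_{\mathcal F}(q,s)$.

A stronger relation encoder cannot repair blindness. Any isomorphism-invariant function of the lift, $q$ and $r$ takes a single value on all $r\in S\setminus(S_0\cup\{q\})$.

## 4 Certificates: what a hyperedge records

A *pattern* $H$ is a finite set of facts. We write $V(H)$ and $R(H)$ for the entities and relations that occur in it, and set
$$\delta(H)=|V(H)|-\alpha|H|.$$
With its relations fixed, $H$ has $n^{\delta(H)+o(1)}$ copies in expectation.

Exactly one subset of $H$ minimizes $\delta$. Indeed, $\delta(A\cup B)+\delta(A\cap B)\le\delta(A)+\delta(B)$, so the union of two minimizers is a minimizer, and all minimizers have the same cardinality because $\alpha$ is irrational. We call this possibly empty subset $K$ the *kernel* of $H$. Thus
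$$\delta(J)>\delta(K)\qquad\text{for all } J\subseteq H,\ J\ne K.\tag{1}$$

**Definition 4.1.** A *certificate* of an instance is the kernel of one of its images. It is *minimal* if none of its proper subsets is a certificate of the same instance. We write $\mathcal C(\mathcal F)$ for the nonempty minimal certificates of instances of motifs in $\mathcal F$.

Up to renaming entities and relations, $\mathcal C(\mathcal F)$ is finite.

**Example 4.2.** Let $r\ne s$. The instance $\{r(x,y),s(y,z)\}$ has the empty certificate if $\alpha<3/2$. It is a minimal certificate of itself if $\alpha>3/2$. The instance $\{r(x,y),r(z,y)\}$ has a single fact as an image, so it has the empty certificate for every $\alpha$. △

**Proposition 4.3.** *With probability $1-n^{-\omega(1)}$, the following holds for all $P\in\mathcal F$ and all $\bar r$: we have $\bar r\in\mathrm{Eval}(P,G)$ if and only if $G$ contains a minimal certificate of $P[\bar r]$.*

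## 5 Expressive power on random knowledge graphs

### 5.1 When does a motif set tell relations apart?

For a given $\alpha$, define the *critical exponent*
$$\beta^*(\mathcal F)=\min_{\substack{K\in\mathcal C(\mathcal F)\\ a\in R(K)}}\ \ \max_{\substack{J\subseteq K\\ \delta(J)<0}}\ \frac{-\delta(J)}{|R(J)\setminus\{a\}|}.\tag{2}$$
Division by zero and an empty minimum both give $\infty$. Our main result is the following.

**Theorem 5.1.** *On an $(\alpha,\beta)$-random KG, a finite motif set $\mathcal F$ is blind if $\beta<\beta^*(\mathcal F)$ and separating if $\beta>\beta^*(\mathcal F)$.*

Away from the threshold there is no intermediate behavior, such as a division of the relations into a few large classes. Having *more* relations makes them easier to tell apart. Since $\beta^*$ is always positive, every finite motif set is blind when $m=n^{o(1)}$.

**Relations of different sizes.** We prove the theorem in a more general, *typed* model. Partition $R$ into a fixed number of types $R_i$ of sizes $n^{\beta_i+o(1)}$, and give links of type $i$ probability $n^{-\alpha_i+o(1)}$. Assume that $\alpha_i\in(0,2)$ and that no nonempty sum of the $\alpha_i$, with repetitions allowed, is an integer.

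Write $\alpha_r,\beta_r$ for the exponents of the type of $r$, and use $\delta(H)=|V(H)|-\sum_{r(u,v)\in H}\alpha_r$ in Section 4. Kernels remain unique, since two nested sets with equal $\delta$ coincide. Define the *margin*
$$\mu_i(\mathcal F)=\max_{\substack{K\in\mathcal C(\mathcal F)\\ a\in R(K)\text{ of type }i}}\ \ \min_{\emptyset\ne J\subseteq K}\Big(\delta(J)+\sum_{b\in R(J)\setminus\{a\}}\beta_b\Big),$$
where an empty maximum is $-\infty$.

**Theorem 5.2.** *If $\mu_i(\mathcal F)<0$, then $\mathcal F$ is blind on $R_i$. If $\mu_i(\mathcal F)>0$ and all $\beta_j>0$, then $\mathcal F$ is separating on $R_i$.*

For example, ULTRA is separating on $R_i$ whenever some type $j$ satisfies $3<\alpha_i+\alpha_j<3+\beta_j$. In this way, many small relations can serve to distinguish large ones.

### 5.2 Consequences for the choice of motifs

We return to a single type. Put $\gamma=\alpha-1$ and, when $\gamma>0$, put $\ell=\lceil1/\gamma\rceil\ge2$.

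**Theorem 5.3.** *Let $\mathcal F$ be $\mathcal F_k^{\rm path}$ or $\mathcal F_k^{\rm star}$, with $k\ge2$.*

1. *If $\gamma<1/k$, then $\beta^*(\mathcal F)=\infty$, and whp the lift contains every possible hyperedge.*
2. *If $\gamma>1/k$, then $\beta^*(\mathcal F)=(\gamma\ell-1)/(\ell-1)$, and no finite motif set has a smaller critical exponent.*

**Paths and stars.** Both hierarchies are strict at every level in the worst case. At a fixed density, however, their critical exponent drops at most once, at level $\ell$. With $n^{1+o(1)}$ facts we have $\beta=\gamma$, and the rule is simple: level $k$ is separating if $|R|^k$ is polynomially larger than $|V|$, and blind if it is polynomially smaller.

**Noise.** With a complete lift, MOTIF$(\mathcal F)$ separates exactly the links that MOTIF$(\emptyset)$ separates. Adding facts keeps a lift complete. Hence $n^{1-1/k+\varepsilon}$ random facts per relation, added to *any* KG with polynomially many relations, whp remove the entire benefit of $k$-paths and $k$-stars. For ULTRA, $n^{1/2+\varepsilon}$ facts per relation suffice.

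**Optimal motifs.** Let $\mathcal F_{N,k}$ contain, up to isomorphism, all motifs of size at most $N$ and arity at most $k$, where $2\le k\le N$. Call an integer pair $(v,e)$ *admissible* if $e\ge2$, $1\le v\le e+1$ and $v<\alpha e$.

**Theorem 5.4.** *If $\alpha<1/k$, then $\beta^*(\mathcal F_{N,k})=\infty$. Otherwise,*
$$\beta^*(\mathcal F_{N,k})=\min_{\substack{(v,e)\text{ admissible}\\ e\le N}}\ \frac{\alpha e-v}{\min(k,e)-1}.\tag{3}$$
*This value is attained by a single motif, which is a directed path or a directed cycle, possibly with parallel facts.*

The first case is caused by loops: any $k$ relations then have loops at a common entity. For $\alpha>1/2$, formula (3) shows that raising the arity from $2$ to $k$ lowers the critical exponent by a factor of at most $k-1$. For $\alpha<1$, choosing a motif amounts to approximating $\alpha$ from below by fractions.

**Corollary 5.5.** *For almost every $\alpha\in(1/2,1)$, as $N\to\infty$ and uniformly in $2\le k\le N$,*
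$$\beta^*(\mathcal F_{N,k})=N^{-1+o(1)}/k.$$

Thus, as $\beta\to0$, the smallest separating binary motif has size $\beta^{-1+o(1)}$, and unrestricted arity reduces this to $\beta^{-1/2+o(1)}$.

### 5.3 Comparison with models that know the relation names

For $\alpha>1$, each relation has fewer facts than there are entities. Here a binary motif can do more than separate *almost* all pairs. Let $Q_\ell$ be the motif
$$a(x_0,x_1),\ b(x_1,x_2),\ \dots,\ b(x_{\ell-1},x_\ell).$$

**Theorem 5.6.** *Let $1<\alpha<2$ and $\gamma\ell-1<\beta<1$, and let $Q_\ell\in\mathcal F$. Then whp*
$$\mathsf{hcwl}^{(2)}_{\mathcal F}(q,r)\ne\mathsf{hcwl}^{(2)}_{\mathcal F}(q,r')\qquad\text{for all }q\text{ and all }r\ne r'.$$

Since $\gamma\ell-1<\gamma$, this covers the whole range $\gamma\le\beta<1$, in which there are at least $n^{1-o(1)}$ facts and fewer relations than entities. The motif $Q_2$ belongs to ULTRA. So for $\beta<1$, ULTRA distinguishes all relations as soon as it is above its threshold.

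Replacing $\mathsf{hcwl}^{(T)}_{\mathcal F}(q,r)$ by the name $r$ in the second stage gives the test $\mathsf{rawl}_2$. This test characterizes conditional message passing, the class containing NBFNet (Huang et al., 2023). Huang et al. (2025) point out that giving up relation names costs expressive power. When all relation colors differ, the replacement changes nothing, and we obtain the following.

**Corollary 5.7.** *Under the hypotheses of Theorem 5.6, whp the following holds for every $q$ and every $T\ge2$. In each round, the MOTIF$(\mathcal F)$ test and $\mathsf{rawl}_2$ induce the same partition of the links $q(u,v)$.*

## 6 Conclusions

On random KGs, every finite motif set passes abruptly from blind to separating, at a point determined by its certificates. The useful motifs are those tuned to the density of the graph, and on sparse graphs a binary one suffices.

These are asymptotic statements about distinguishability. They do not show that the distinctions are useful for prediction, and real KGs have dependent facts. We have not treated rational $\alpha$, the boundary $\beta=\beta^*$, or added inverse relations. We also leave open whether *every* motif set above its threshold distinguishes all relations after enough rounds.

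## References

- Adam-Day, S., Iliant, T. M., and Ceylan, İ. İ. Zero-one laws of graph neural networks. NeurIPS, 2023.
- Adam-Day, S., Benedikt, M., Ceylan, İ. İ., and Finkelshtein, B. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.
- Amouzouvi, K., Wardenga, R., Lehmann, J., and Vahdati, S. Graphlets as building blocks for structural vocabulary in knowledge graph foundation models. arXiv:2605.06154, 2026.
- Babai, L., Erdős, P., and Selkow, S. M. Random graph isomorphism. SIAM J. Comput., 1980.
- Benedikt, M. and Zhukovskii, M. A logical approach to concentration. arXiv:2602.17752, 2026.
- Chakraborti, D., Frieze, A., Haber, S., and Hasabnis, M. Isomorphism for random $k$-uniform hypergraphs. Inf. Process. Lett., 2021.
- Chatterjee, S. A general method for lower bounds on fluctuations of random variables. Ann. Probab., 2019.
- Czajka, T. and Pandurangan, G. Improved random graph isomorphism. J. Discrete Algorithms, 2008.
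- Galkin, M., Yuan, X., Mostafa, H., Tang, J., and Zhu, Z. Towards foundation models for knowledge graph reasoning. ICLR, 2024.
- Huang, X., Romero Orth, M., Ceylan, İ. İ., and Barceló, P. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. NeurIPS, 2023.
- Huang, X., Barceló, P., Bronstein, M. M., Ceylan, İ. İ., Galkin, M., Reutter, J. L., and Romero Orth, M. How expressive are knowledge graph foundation models? ICML, 2025. arXiv:2502.13339.
- Janson, S. Self-couplings and the concentration function. Acta Appl. Math., 1994.
- Janson, S., Łuczak, T., and Ruciński, A. *Random Graphs*. Wiley, 2000.
- Khinchin, A. Ya. *Continued Fractions*. University of Chicago Press, 1964.
- Lee, J., Chung, C., and Whang, J. J. InGram: Inductive knowledge graph embedding via relation graphs. ICML, 2023.
- Rogozin, B. A. An estimate for concentration functions. Theory Probab. Appl., 1961.
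- Ruciński, A. and Vince, A. Strongly balanced graphs and random graphs. J. Graph Theory, 1986.
- Shelah, S. and Spencer, J. Zero-one laws for sparse random graphs. J. Amer. Math. Soc., 1988.
- Spencer, J. Threshold functions for extension statements. J. Combin. Theory Ser. A, 1990.
- Zhang, Y., Bevilacqua, B., Galkin, M., and Ribeiro, B. TRIX: A more expressive model for zero-shot domain transfer in knowledge graphs. LoG, 2024.

## A Probabilistic tools

We call a probability *negligible* if it is $n^{-\omega(1)}$. All $n^{o(1)}$ factors are deterministic. For a set $S$ of links, let $p(S)=\prod_{f\in S}p_f$.

**Chernoff bounds.** Let $X$ be a sum of independent variables with values in $[0,w]$, and let $\mu=\mathbb EX$. Then $\Pr[X\le\mu/2]\le e^{-\mu/(8w)}$, and $\Pr[X\ge t]\le2^{-t/w}$ for $t\ge6\mu$.

**Janson's inequality** (Janson et al., 2000, Theorem 2.14). Let $(S_i)$ be a family of nonempty sets of links, and let $\mu=\sum_ip(S_i)$. Let $\bar\Delta$ be the sum of $p(S_i\cup S_j)$ over ordered pairs with $S_i\cap S_j\ne\emptyset$, including $i=j$. Then $G$ contains no $S_i$ with probability at most $e^{-\mu^2/(2\bar\Delta)}$.

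**Kolmogorov–Rogozin inequality** (Rogozin, 1961). There is an absolute constant $C$ such that, for independent integer-valued variables $\xi_i$,
$$\max_z\Pr\Big[\sum_i\xi_i=z\Big]\le C\Big(\sum_i\big(1-\max_z\Pr[\xi_i=z]\big)\Big)^{-1/2}.$$

## B Proofs

Sections B.1 and B.2 use the typed model. Injective renamings of entities, and injective type-preserving renamings of relations, send the minimal certificates of an instance to minimal certificates of the renamed instance.

### B.1 Proof of Proposition 4.3

If $G$ contains an image of $P[\bar r]$, then it contains the kernel of that image, and hence a minimal certificate.

For the converse, fix $P$, $\bar r$, and an image $H$ of $P[\bar r]$ whose kernel $K$ has its entities in $V$. Up to the names of the entities outside $V(K)$, there are polynomially many such choices. It therefore suffices to show that, except with negligible probability, some injection $\pi:V(H)\to V$ fixes $V(K)$ pointwise and satisfies $\pi(H\setminus K)\subseteq G$. Then $K\subseteq G$ implies $\pi(H)\subseteq G$.

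We may assume $H\neq K$. Apply Janson's inequality to the sets $\pi(H\setminus K)$, for which $\mu=n^{\delta(H)-\delta(K)+o(1)}$.

For an intersecting pair $(\pi,\pi')$, let $J$ consist of $K$ and the facts of $H\setminus K$ that $\pi'$ maps into $\pi(H\setminus K)$. Then $K\subsetneq J\subseteq H$. Given $\pi$ and $J$, there are $O(n^{|V(H)|-|V(J)|})$ choices of $\pi'$, and each requires the additional facts $\pi'(H\setminus J)$. By (1),
$$\bar\Delta\le\mu\sum_Jn^{\delta(H)-\delta(J)+o(1)}=\mu^2\sum_Jn^{\delta(K)-\delta(J)+o(1)}\le\mu^2n^{-\Omega(1)}.$$
The failure probability is therefore at most $\exp(-n^{\Omega(1)})$. ∎

### B.2 Proof of Theorems 5.1 and 5.2

With a single type, the margin is negative exactly when $\beta<\beta^*$ and positive exactly when $\beta>\beta^*$. In the latter case $\beta>0$. So Theorem 5.1 follows from Theorem 5.2, which we now prove.

**Case 1: $\mu_i(\mathcal F)<0$.** Let $S_0$ consist of the relations in $R_i$ that occur in some member of $\mathcal C(\mathcal F)$ contained in $G$.

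Fix $r\in R_i$, a certificate $K\in\mathcal C(\mathcal F)$, and $a\in R(K)$ of type $i$. Let $J\subseteq K$ attain the minimum in the margin. By counting renamed copies of $J$, the probability that $G$ contains a renamed copy of $K$ with $r$ in the role of $a$ is at most
$$n^{\delta(J)+\sum_{b\in R(J)\setminus\{a\}}\beta_b+o(1)}\le n^{-\Omega(1)}.$$
There are finitely many pairs $(K,a)$ up to renaming. Markov's inequality gives $|S_0|\le|R_i|n^{-\Omega(1)}$ whp.

Assume also the conclusion of Proposition 4.3, and let $\sigma$ permute $R_i\setminus S_0$. If $P(\bar r)$ is a hyperedge, then $G$ contains a minimal certificate $K$ of $P[\bar r]$. Since $\sigma$ fixes every relation in $K$, the same $K$ is a minimal certificate of $P[\sigma(\bar r)]$. Thus $P(\sigma(\bar r))$ is a hyperedge, and $\sigma$ is an automorphism.

**Case 2: $\mu_i(\mathcal F)>0$.** Choose $K$ and $a$ attaining the margin. Say that $K$ is a minimal certificate of $P[\bar x]$, where $P\in\mathcal F$ has arity $k$. Let $K^-$ be $K$ with one $a$-fact removed.

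Fix $r\in R_i$. Independently of $G$, choose $h=(\pi,\phi)$ uniformly at random. Here $\pi:V(K)\to V$ is an injection, and $\phi$ is a type-preserving injection from the relations in $\bar x$ to $R$ with $\phi(a)=r$. Put
$$G^-=G\cup h(K^-),\qquad G^+=G\cup h(K).$$

*Step 1: $G^-$ and $G^+$ are within total variation distance $n^{-\Omega(1)}$ of $G$.* Let $K'\in\{K^-,K\}$. The law of $G\cup h(K')$ has density
$$\Lambda(G)=\mathbb E_h\frac{\mathbf 1[h(K')\subseteq G]}{p(h(K'))}$$
with respect to the law of $G$. Let $h'$ be an independent copy of $h$. We classify pairs $(h,h')$ by the set $J\subseteq K'$ that $h'$ maps into $h(K')$. The entities of $J$, and its relations other than $a$, must then land in sets of bounded size. Therefore
$$\mathbb E\Lambda^2=\mathbb E_{h,h'}\frac1{p(h(K')\cap h'(K'))}\le1+\sum_{\emptyset\ne J\subseteq K'}n^{-\delta(J)-\sum_{b\in R(J)\setminus\{a\}}\beta_b+o(1)}\le 1+n^{-\Omega(1)}.$$
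Since $\mathbb E|\Lambda-1|\le(\mathbb E\Lambda^2-1)^{1/2}$, the claim follows.

*Step 2: with probability $1-n^{-\Omega(1)}$, the tuple $\phi(\bar x)$ lies in $\mathrm{Eval}(P,G^+)\setminus\mathrm{Eval}(P,G^-)$.* By Step 1, $G^+$ satisfies the conclusion of Proposition 4.3 with this probability. It contains the minimal certificate $h(K)$, so $\phi(\bar x)\in\mathrm{Eval}(P,G^+)$.

Now fix $h$. If $\phi(\bar x)\in\mathrm{Eval}(P,G^-)$, then $G^-$ contains a certificate $L$ of $P[\phi(\bar x)]$. Let $J=L\cap h(K^-)$. Minimality of $h(K)$ gives $J\ne L$, and we have $L\setminus J\subseteq G$.

Up to renaming entities, there are boundedly many pairs $(L,J)$. Each has $O(n^{|V(L)|-|V(J)|})$ placements with $J\subseteq h(K^-)$. So each occurs with probability at most $n^{\delta(L)-\delta(J)+o(1)}$, which is $n^{-\Omega(1)}$ by (1).

*Step 3: ties are unlikely.* For a KG $G'$ and a relation $s$, let
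$$D_s(G')=|\{(\bar r,j):\bar r\in\mathrm{Eval}(P,G'),\ r_j=s\}|.$$
Suppose that passing from $G^-$ to $G^+$ adds $u\ge1$ tuples to $\mathrm{Eval}(P,\cdot)$. The two graphs differ in a single $r$-fact, so every new tuple contains $r$. Thus $D_r$ grows by at least $u$. No $D_s$ decreases, and the total increase is $ku$. Hence at most $k$ relations $s$ gain $u$ or more.

Choose $s\in R_i$ uniformly and independently, and let $Z=D_r-D_s$. By Step 2 and $\beta_i>0$, we have $Z(G^+)\ge Z(G^-)+1$ with probability $1-n^{-\Omega(1)}$. Using Step 1 twice,
$$\begin{aligned}\Pr[Z(G)\ge0]&\le\Pr[Z(G^-)\ge0]+n^{-\Omega(1)}\\&\le\Pr[Z(G^+)\ge1]+n^{-\Omega(1)}\\&\le\Pr[Z(G)\ge1]+n^{-\Omega(1)}.\end{aligned}$$
So $\Pr[Z(G)=0]\le n^{-\Omega(1)}$, uniformly in $r$. By Markov's inequality, whp at most $|R_i|^2n^{-\Omega(1)}$ pairs in $R_i^2$ satisfy $D_r(G)=D_s(G)$. For every $q$, the color $\mathsf{hcwl}^{(1)}_{\mathcal F}(q,r)$ determines $D_r(G)$. Hence $\mathcal F$ is separating on $R_i$. ∎

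### B.3 Two bounds on the critical exponent

**Lemma B.1.** *If all motifs in $\mathcal F$ have size at most $N$ and arity at most $k$, where $k\ge 2$, then $\beta^*(\mathcal F)$ is at least the right-hand side of (3).*

*Proof.* Take $K$ and $a$ as in (2), and let $J$ be a connected component of $K$ containing an $a$-fact. By (1), $\delta(J)=\delta(K)-\delta(K\setminus J)<0$. Put $v=|V(J)|$ and $e=|J|\le N$. Then $|R(J)\setminus\{a\}|\le\min(k,e)-1$. If $e=1$, the ratio for $J$ is infinite. Otherwise $(v,e)$ is admissible, and the ratio is at least its term in (3). ∎

Call a motif $P$ a *circuit* if every nonempty proper subset of its facts has $\delta>0$, and every image of $P$ has a subset with $\delta<0$. In particular, $\delta(P)<0$.

**Lemma B.2.** *If $\mathcal F$ contains a circuit $P$ of arity $j\ge2$, then $\beta^*(\mathcal F)\le-\delta(P)/(j-1)$.*

*Proof.* Regard $P$ as an instance of itself. It is its own kernel. Every certificate of $P$ has $\delta<0$, so no proper subset of $P$ is a certificate. Thus $P\in\mathcal C(\mathcal F)$, and for $K=P$ the only term in the maximum in (2) is $J=P$. ∎

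### B.4 Proof of Theorem 5.3

A nonempty forest with $e$ facts has $\delta\ge1-\gamma e$. If $\gamma<1/k$, every instance therefore has the empty certificate. Part 1 follows from (2) and Proposition 4.3.

If $\gamma>1/k$, then $\ell\le k$, so $\mathcal F$ contains a tree with $\ell$ facts and $\ell$ distinct relations. Its nonempty proper subsets have $\delta\ge1-\gamma(\ell-1)>0$. Each image has $\ell$ facts and at most $\ell+1$ entities, and hence has $\delta\le1-\gamma\ell<0$. The tree is thus a circuit, and Lemma B.2 gives the upper bound.

By Lemma B.1, any finite motif set has critical exponent at least the infimum of $(\alpha e-v)/(e-1)$ over admissible pairs. If $v\le e$, this ratio exceeds $\gamma$. If $v=e+1$, then $e\ge\ell$ and the ratio is $\gamma-(1-\gamma)/(e-1)$. The least value occurs at $e=\ell$ and equals $(\gamma\ell-1)/(\ell-1)$. ∎

### B.5 Proof of Theorem 5.4

Suppose that $\alpha<1/k$. Mapping all entities of an instance to a single entity gives at most $k$ loops. This image has empty kernel, so $\mathcal C(\mathcal F_{N,k})$ is empty.

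Now let $\alpha>1/k$, so that $(1,k)$ is admissible. Let $(v,e)$ minimize (3), and put $j=\min(k,e)$ and $\theta=\alpha e-v$. Note that $v$ is the largest admissible value for this $e$. By Lemmas B.1 and B.2, it suffices to construct a circuit with $v$ entities, $e$ facts and arity $j$.

**Case 1: $\alpha>1$.** We have $v=e$ if $e<\ell$, and $v=e+1$ otherwise. The function $(\gamma e-1)/(\min(k,e)-1)$ is strictly increasing for $e\ge\ell$, so $e\le\ell$.

Take a directed cycle of length $e$ if $e<\ell$, and a directed path of length $e$ if $e=\ell$. Label it using exactly $j$ relations. Its nonempty proper subsets are forests with fewer than $\ell$ facts, so they have $\delta>0$. Every image is a copy of the motif or contains a directed cycle, and both have $\delta<0$.

**Case 2: $\alpha<1$.** Here $v=\lfloor\alpha e\rfloor<e$ and $\theta<1$. Optimality has two consequences.

(i) *We have $e\le jv$.* Otherwise $j=k$ and $\theta>v(\alpha k-1)\ge\alpha k-1$, so $(1,k)$ would be a better pair.

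(ii) *No positive integers $v',e'$ satisfy $e'<e$ and $v/e<v'/e'<\alpha$.* Such a pair would be admissible. Since $v'e-ve'\ge1$, it would satisfy
$$\theta':=\alpha e'-v'\le\frac{e'\theta-1}{e}<\frac{e'-1}{e-1}\,\theta,$$
where the last inequality is equivalent to $\theta(e-e')<e-1$. If $e'\ge k$, its value in (3) is $\theta'/(k-1)<\theta/(j-1)$. If $e'<k$, its value is $\theta'/(e'-1)<\theta/(e-1)\le\theta/(j-1)$. Both contradict optimality.

We now spread $e$ facts evenly around a cycle, in the spirit of standard constructions of balanced graphs (cf. Ruciński & Vince, 1986). Let $P$ have entities $\mathbb Z_v$ and facts
$$a_{t\bmod j}\big(\lfloor tv/e\rfloor,\ \lfloor tv/e\rfloor+1\big),\qquad 0\le t<e.$$
Each step of the cycle receives between $1$ and $\lceil e/v\rceil$ consecutive values of $t$. By (i), these give distinct relations. So $P$ is connected, with $e$ facts and arity $j$.

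Let $J$ be a nonempty proper subset of $P$. We claim that $|V(J)|/|J|>v/e$. This is clear if $J$ uses every entity. Otherwise, each component of $J$ occupies some number $w$ of consecutive steps. It has $w+1$ entities and fewer than $we/v+1<(w+1)e/v$ facts, which proves the claim. By (ii), $|V(J)|/|J|>\alpha$, that is, $\delta(J)>0$.

Finally, consider an image of $P$. Weight each ordered pair of entities by its number of facts in the image. The cycle maps to a closed walk of length $v$ and weight at least $e$. This walk decomposes into simple directed cycles, possibly loops. One of them has a ratio of weight to length of at least $e/v>1/\alpha$, and its facts form a subset with $\delta<0$. Hence $P$ is a circuit. ∎

### B.6 Proof of Corollary 5.5

We use two classical facts (Khinchin, 1964). For almost every $\alpha$, we have $\min_{v\in\mathbb Z}|\alpha e-v|\ge e^{-1-o(1)}$ as $e\to\infty$. Also, the convergents $v_i/e_i$ of $\alpha$ lie alternately below and above $\alpha$, and satisfy $|\alpha e_i-v_i|<1/e_{i+1}$.

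The first fact and (3) give the lower bound. Together, the two facts give $e_{i+1}\le e_i^{1+o(1)}$. So the last convergent $v/e$ below $\alpha$ with $e\le N$ has $e\ge N^{1-o(1)}$. For large $N$ it is admissible, with $\alpha e-v<1/e$ and $\min(k,e)-1\ge ke/(2N)$. This gives the upper bound. ∎

### B.7 Proof of Theorem 5.6

Put
$$\theta=\gamma\ell-1>0,\qquad\lambda=\gamma-\theta=1-\gamma(\ell-1)>0,\qquad\sigma=\max(0,\beta+\lambda-1).$$
We will use the inequality
$$2\sigma<\beta-\theta.\tag{4}$$
If $\sigma=0$, this is a hypothesis. Otherwise, $2\sigma-(\beta-\theta)=\beta-1-\gamma(\ell-2)<0$.

Let $A_r$ be the set of entities at which an $r$-fact ends. The events $x\in A_r$ are independent, and each has probability $n^{-\gamma+o(1)}$. Let $B_s$ be the set of entities at which a directed walk of $\ell-1$ $s$-facts begins. Write $r\to s$ if $Q_\ell(r,s)$ is a hyperedge, that is, if $A_r\cap B_s\ne\emptyset$. Let $d(s)$ be the number of $r$ with $r\to s$.

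**Step 1: global estimates.** We show that there are integers $w=n^{\lambda-o(1)}$ and $M=n^{\sigma+o(1)}$, and a constant $\varepsilon>0$, such that whp:

- **(a)** $|B_s|\ge w$ for all $s$, and $\sum_s|B_s|\le mn^{\lambda+o(1)}$;
- **(b)** every entity lies in at most $M$ of the sets $B_s$;
- **(c)** for every set $Y$ of at most $3M\log n$ integers, at most $mn^{-\varepsilon}$ relations have $d(s)\in Y$.

Fix $x$ and $s$. A walk from $x$ without repeated entities exists with probability at most $n^{-\gamma(\ell-1)+o(1)}$. A walk with a repetition begins with $j\ge1$ distinct facts on $j$ entities, which has probability at most $n^{j-1-\alpha j+o(1)}\le n^{-1}$. Thus $\Pr[x\in B_s]\le n^{\lambda-1+o(1)}$. Markov's inequality gives the bound on the sum in (a). Chernoff's bound gives (b), since different relations are independent.

Next, fix $U\subseteq V$ with $|U|\ge n/2$, and split it into nearly equal parts $U_0,\dots,U_{\ell-1}$. Put $W_0=U_0$, and let $W_i$ contain the entities of $U_i$ with an $s$-fact into $W_{i-1}$. Successive Chernoff bounds give $|W_i|\ge n^{1-\gamma i-o(1)}$ except with negligible probability. Since $W_{\ell-1}\subseteq B_s$, for a suitable $w$ we have
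$$|B_s\cap U|\ge w\quad\text{except with negligible probability.}\tag{5}$$
This completes (a).

For (c), call $s$ *light* if $|B_s|\le n^{\lambda+\theta/2}$. By (a), at most $mn^{-\theta/2+o(1)}$ relations are not light. Fix $s\ne s'$ and reveal their facts. Apply (5) with $U=V\setminus B_{s'}$. Outside a negligible event, if both relations are light, then $|B_s\setminus B_{s'}|\ge w$.

In that case, $d(s)-d(s')$ is a constant plus the sum of the independent variables
$$\xi_r=\mathbf 1[r\to s]-\mathbf 1[r\to s'],\qquad r\notin\{s,s'\}.$$
The set $A_r$ meets $B_s\cup B_{s'}$ with probability $o(1)$, so the likeliest value of $\xi_r$ is $0$. It meets $B_s\setminus B_{s'}$ and avoids $B_{s'}$ with probability at least $n^{\lambda-\gamma-o(1)}=n^{-\theta-o(1)}$. By the Kolmogorov–Rogozin inequality, $d(s)=d(s')$ has probability at most $n^{-(\beta-\theta)/2+o(1)}$.

So whp at most $m^2n^{-(\beta-\theta)/2+o(1)}$ ordered pairs of light relations, including the diagonal, have equal $d$. By Cauchy–Schwarz, the number of light relations with $d(s)\in Y$ is at most
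$$m\big(|Y|\,n^{-(\beta-\theta)/2+o(1)}\big)^{1/2}.$$
Now (4) gives (c).

**Step 2: the multiset of neighbor degrees is unpredictable.** Fix $r\ne r'$ and let $R'=R\setminus\{r,r'\}$. For $s\in R'$, let $c(s)$ count the in-neighbors of $s$ in $R'$. Then $d(s)-c(s)\in\{0,1,2\}$.

Let $\mathcal E$ be the event that (a) and (b) hold for the relations in $R'$, and that for every set $Y$ of at most $M\log n$ integers, at most $mn^{-\varepsilon}$ relations in $R'$ have $c(s)\in Y$. This event is implied by (a)–(c), and it depends only on the facts of $R'$. Condition on these facts and assume $\mathcal E$. For $A\subseteq V$, put
$$\Gamma(A)=\{s\in R':A\cap B_s\ne\emptyset\},\qquad g(A)=\{\!\!\{c(s):s\in\Gamma(A)\}\!\!\}.$$

(†) *Uniformly over multisets $Z$, the probability that $g(A_r)=Z$ is negligible.*

To prove (†), fix an integer $t\ge1$ and choose subsets $B'_s\subseteq B_s$ of size exactly $w$. Independently draw $t$ pairs $(s_i,x_i)$, with $s_i$ uniform in $R'$ and $x_i$ uniform in $B'_{s_i}$. Let $A^+=A_r\cup\{x_1,\dots,x_t\}$.

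We first compare the laws of $A^+$ and $A_r$. By (b) and (4),
$$y_x:=\frac{\Pr[x_1=x]}{\Pr[x\in A_r]}\le\frac{M}{|R'|\,w}\,n^{\gamma+o(1)}=n^{\sigma-(\beta-\theta)+o(1)}\le n^{-\Omega(1)}.$$
At a set $A$, the density of $A^+$ with respect to $A_r$ is at least the sum of $y_{z_1}\cdots y_{z_t}$ over tuples of distinct $z_1,\dots,z_t\in A$. If $\sum_{x\in A}y_x\ge1/2$, this is at least $(1/2-t\max_xy_x)^t\ge3^{-t}$.

The sum $\sum_{x\in A_r}y_x$ has mean $1$. By Chernoff's bound, it is below $1/2$ only with negligible probability. Therefore
$$\Pr[g(A_r)=Z]\le3^t\Pr[g(A^+)=Z]+n^{-\omega(1)}.\tag{6}$$

Next, $|\Gamma(A_r)|\le\sum_{x\in A_r}|\{s\in R':x\in B_s\}|$. This is a sum of independent terms of size at most $M$, with mean at most $mn^{-\theta+o(1)}$. By Chernoff's bound and (4), $|\Gamma(A_r)|\le mn^{-\theta/2}$ except with negligible probability.

Fix such an $A_r$. The multiset $g(A^+)$ arises from $g(A_r)$ by adding at most $tM$ elements. If it can equal $Z$, then the added values form a set $Y$ that is determined by $A_r$ and $Z$, with $|Y|\le tM$.

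Every $s_i$ belongs to $\Gamma(A^+)$. So $g(A^+)=Z$ requires, for each $i$, that $s_i\in\Gamma(A_r)$ or $c(s_i)\in Y$. The $s_i$ are independent and uniform, so this has probability at most $(2n^{-\theta/2}+2n^{-\varepsilon})^t$. Since $t$ is arbitrary, (6) proves (†).

**Step 3: all relations receive different colors.** Suppose that $\mathsf{hcwl}^{(2)}_{\mathcal F}(q,r)=\mathsf{hcwl}^{(2)}_{\mathcal F}(q,r')$ for some $q$. First-round colors determine $d$, so
$$\{\!\!\{d(s):r\to s\}\!\!\}=\{\!\!\{d(s):r'\to s\}\!\!\}.\tag{7}$$
Cancel the common out-neighbors of $r$ and $r'$. Each remaining $s\in R'$ has $d(s)=c(s)+1$, and at most two remaining entries come from outside $R'$. Hence $g(A_r)$ is obtained from $g(A_{r'})$ by at most two insertions or deletions of integers in $[0,m]$.

Given $A_{r'}$, this leaves $O(m^2)$ possible values for $g(A_r)$. The set $A_r$ is independent of the facts of all other relations. By (†), the probability that both $\mathcal E$ and (7) hold is negligible. Condition (7) does not involve $q$, so Step 1 and a union bound over the pairs $r\ne r'$ complete the proof. ∎
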